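# Asymptotically Exact Stability Tests for Multiagent Systems with Correlated, Mixing Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** When packet loss has memory, the exact mean-square stability test for a multiagent system with $m$ links involves $2^m$ modes, while scalable tests are only sufficient. This paper shows that the mean-square growth rate is determined, up to an explicit two-sided error, by the loss statistics on a window of $K$ steps. The loss must be stationary and mix in time, and no packet may be almost determined by the others. It need not be Markovian or spatially independent, and the error does not depend on the agent dynamics. For bounded degree and logarithmic local mixing times, the error is $O(\log N/K)$ for $N$ agents, so stability can be decided in polynomial time outside any fixed margin around the stability boundary. If the graph also has polynomial growth, the error is $O(\log K/K)$ and yields a robustness margin, both independent of $N$. For identical agents on rings and tori with locally generated loss, a single linear matrix inequality covers all large networks up to a prescribed margin. Two examples show that the rate $1/K$ cannot be improved and that the dependence on $N$ cannot be removed on general graphs.

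## I. Introduction

The agents of a multiagent system (MAS) often communicate over wireless links, on which packets are lost in bursts and in several places at once. The standard model is a Markov jump linear system (MJLS), whose mean-square stability is characterised by one linear matrix inequality (LMI) per mode [1]. A network with $m$ links has $2^m$ modes, which confines this test to very small systems.

Existing work avoids the modes in two ways. The first is to simplify the loss. If it is independent in time, only its second moments matter [2], and if all links fail together, only two modes remain [3]. The second is to accept sufficient conditions. The decomposition approach of [4] was extended to packet loss in [5], [6], and [7] treats positive systems with independent Markovian edges. Most closely related is the work of Hespe, Datar and Werner [8]. Their LMI has the size of a single agent and certifies a polytope of transition probability matrices (TPMs) that includes spatio-temporal correlations. They leave open how to quantify the resulting robustness. Moreover, when such a test fails, one does not learn whether the system is anywhere near instability.

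That question requires lower bounds on the growth rate, which are delicate because terms in a matrix product can cancel. The a priori lower bounds of Bochi [9] and Morris [10] concern arbitrary or independent switching and depend on the dimension. The bounds of [11] cover Markovian switching but use the full TPM. To our knowledge, no test of polynomial size with a guaranteed accuracy was known for general agent dynamics, even for independent two-state Markov links.

This paper provides one. We cut the loss process into independent windows and prove that this changes the growth rate very little, whatever the agents are. Separating blocks by short gaps is a classical device for mixing processes [12]. The difficulty here is that the gaps cannot be discarded, since the product depends on them, and that the whole network forgets its past more slowly as it grows. We resolve both points by treating the product as a polynomial in the packet states whose monomials follow walks in the graph.

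Section II defines the model and Section III derives the stability test. Section IV draws two consequences that are independent of the network size. Section V gives examples that limit possible improvements, and Section VI concludes.

### A. Contribution

The loss is assumed to be stationary, non-degenerate and mixing (Assumptions 1 and 2). The contribution has three parts:

1. Theorem 4 bounds the growth rate from both sides by that of independent windows. For bounded degree and rapid mixing, Corollary 5 turns this into a polynomial-time test of any fixed accuracy.
2. Theorem 6 gives a robustness margin in terms of local loss statistics. For rapid mixing on graphs of polynomial growth, it is independent of the number of agents.
3. Theorem 7 reduces all large rings and tori of identical agents, with locally generated and rapidly mixing loss, to one LMI, again with any fixed accuracy.

Polynomial bounds refer to the size of the network. The cost is exponential in the inverse accuracy, and the constants are not optimised.

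### B. Definitions & Notation

We write $\otimes$ for the Kronecker product, $\rho$ for the spectral radius and $\|\cdot\|$ for the Frobenius norm. The symbols $\prec$ and $\preceq$ refer to the semidefinite order. For a random matrix $F$ under a law $\mu$, let $\|F\|_\mu:=(\mathbb E_\mu\|F\|^2)^{1/2}$. Logarithms are natural.

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $N\ge2$ vertices and maximum degree $d$. The largest number of vertices in a ball of radius $r$ is $V(r)$. The set $\mathcal E(v,r)$ consists of the links with an endpoint within distance $r$ of $v$, so $|\mathcal E(v,r)|\le dV(r)$. A family of graphs has *polynomial growth* if $V(r)\le(cr)^D$ for all $r\geq1$, with fixed $c,D\ge1$. The Laplacian of the single link $e$ is $L_e$, and $L^0:=\sum_eL_e$.

## II. Multiagent Systems with Correlated Packet Loss

### A. System & Growth Rate

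A *packet* is a pair $(k,e)$ of a time and a link. Its state is $\theta_k(e)=1$ if it is received and $\theta_k(e)=0$ otherwise. Each agent has $n_x$ states, and

$$x_{k+1}=A(\theta_k)x_k,\qquad A(\theta)=A_0+\sum_{e\in\mathcal E}\theta(e)A_e. \tag{1}$$

Block $(i,j)$ of $A_0$ vanishes unless $i$ and $j$ are equal or adjacent. Block $(i,j)$ of $A_e$ vanishes unless $i,j\in e$. The matrices are otherwise arbitrary. This includes heterogeneous agents as well as the decomposable systems of [8],

$$A(\theta)=I_N\otimes A^d+L(\theta)\otimes A^c,\qquad L(\theta)=\sum\nolimits_e\theta(e)L_e. \tag{2}$$

To cover consensus too, fix a matrix $U$ with orthonormal columns such that $U^\top A(\theta)=U^\top A(\theta)UU^\top$ for all $\theta$, and set

$$\Phi_T:=U^\top A(\theta_{T-1})\cdots A(\theta_0)U.$$

This is the product of the matrices $U^\top A(\theta_k)U$. For stability take $U=I$. For consensus in (2), let the columns of $U$ span the disagreement space.

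**Definition 1.** The *mean-square growth rate* under a loss law $\mu$ is

$$\gamma(\mu):=\limsup_{T\to\infty}\|\Phi_T\|_\mu^{2/T}.$$

The system is *mean-square stable* if $\gamma(\mu)<1$.

For an MJLS in which every initial mode has positive probability, this is the usual notion [1]. Since the matrices $A(\theta)$ are bounded, the upper limit may be taken along the multiples of any fixed integer.

### B. Packet Loss Model

The first assumption is the finite energy condition of percolation theory [13].

**Assumption 1.** The process $(\theta_k)_{k\in\mathbb Z}$ is stationary, and there is $\eta\in(0,\frac12]$ such that for every packet

$$\eta\le\mathbb P\big(\theta_k(e)=1\mid\text{all other packets}\big)\le1-\eta. \tag{3}$$

Property (3) is inherited by marginals and by independent products. The second assumption is a local form of $\psi$-mixing [12].

**Assumption 2.** For every $r\ge1$ there is an integer $\ell\ge1$ such that

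$$\tfrac12\,\mathbb P(P)\mathbb P(F)\le\mathbb P(P\cap F)\le2\,\mathbb P(P)\mathbb P(F)$$

whenever, for some $v$, the events $P$ and $F$ are determined by the packets on $\mathcal E(v,r)$ at times $k<0$ and $k\ge\ell$, respectively. The least such $\ell$ is denoted by $\tau(r)$.

The function $\tau$ is non-decreasing and bounded by $\tau(N)$. We call the loss *rapidly mixing* with constant $\tau_0$ if $\tau(r)\le\tau_0\log V(r)$ for all $r\geq1$.

No decay of correlations in space is required. Every stationary Markov chain with a positive TPM satisfies both assumptions, although possibly with constants that deteriorate with $N$. In the following models they do not.

**Proposition 1.** *In each case below, Assumptions 1 and 2 hold and the loss is rapidly mixing. The constants $\eta$ and $\tau_0$ depend only on $d$ and the stated parameters.*

*i) The links are independent stationary two-state Markov chains with all transition probabilities at least $p_0>0$.*

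*ii) There are independent stationary finite Markov chains, called sources, whose transition matrices and stationary laws satisfy $|P^\ell(x,y)/\pi(y)-1|\le C\lambda^\ell$ with $\lambda<1$. Given the sources, the packets are independent. The success probability of each link is a function, with values in $[\eta,1-\eta]$, of the current states of at most $s$ sources. A source may affect any number of links.*

*iii) Assumption 1 holds, and the probability in (3) depends only on the times $k-1,k,k+1$. If $C_{ij}$ is the largest change of this probability for packet $i$ caused by flipping packet $j$, then $\sum_jC_{ij}\le\alpha<1$ for all $i$.*

*Proof.* In case ii), (3) follows by averaging over the sources. The links in $\mathcal E(v,r)$ involve $q\le sdV(r)$ sources. The joint law of their past and future has a density between $(1-C\lambda^{\ell+1})^q$ and $(1+C\lambda^{\ell+1})^q$ with respect to the product of the two laws. These bounds lie in $[\frac12,2]$ once $qC\lambda^{\ell+1}\le\frac12$.

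The same argument applies to i), with the links as their own sources, $C=1/p_0$ and $\lambda=1-2p_0$. Flipping one packet changes two transition probabilities, so (3) holds with $\eta=p_0^2/2$.

For iii) we use Dobrushin's comparison theorem [14, Thm. 8.20]. It states that if the single-site conditional probabilities of two laws have influences bounded by the matrix $C$, and differ by at most $b_j$ at site $j$, then the marginals at site $i$ differ by at most $\sum_j\sum_{n\ge0}(C^n)_{ij}b_j$.

Condition on two different pasts and on common values of finitely many later packets. Then $b_j\le\alpha$ at time $0$ and $b_j=0$ afterwards. The success probabilities of a packet at time $k$ therefore differ by at most $\alpha^{k+1}/(1-\alpha)$. By the chain rule and (3), the two conditional probabilities of $F$ differ by a factor of at most

$$\exp\big(dV(r)\alpha^{\ell+1}/(\eta(1-\alpha)^2)\big).$$

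This is at most $2$ for some $\ell=O(\log V(r))$. ∎

## III. Analysis on Finite Windows

Throughout the rest of the paper,

$$\beta:=\log(128d^2/\eta).$$

### A. Polynomials in the Packet States

For a set $w$ of packets, let $\theta^w:=\prod_{(k,e)\in w}\theta_k(e)$. A set $w$ with times in $\{0,\dots,T-1\}$ is *admissible* if it has at most one packet per time and there is a walk $v_0,\dots,v_T$ with $v_k,v_{k+1}\in e$ for all $(k,e)\in w$. Walks are allowed to stay at a vertex. Subsets of admissible sets are admissible.

Let $\mathcal P_T$ be the space of matrix polynomials $\sum_w\theta^wC_w$ over admissible $w$. Expanding the product block by block shows that $\Phi_T\in\mathcal P_T$. The first lemma limits the cancellation in such a polynomial.

**Lemma 2.** *Let $\mu$ satisfy (3). Let $H\subseteq\{0,\dots,T-1\}$ be a union of $q$ disjoint intervals, with at most $R$ times between consecutive ones. Write $F\in\mathcal P_T$ as $F=\sum_{w\in\mathcal W}\theta^wc_w$, where $\mathcal W$ is the family of admissible sets with times in $H$, and the $c_w$ depend only on packets at times outside $H$. Then*

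$$\sum_{w\in\mathcal W}\|c_w\|_\mu\le N\,V(R)^q\,e^{\beta|H|/2}\,\|F\|_\mu .$$

*Proof.* We first count $\mathcal W$. The walk has $N$ possible positions at the start of the first interval. At each time in $H$ it has at most $d+1$ moves without a packet and $2d$ moves with one. Given its position at the end of an interval, it has at most $V(R)$ positions at the start of the next. Hence

$$|\mathcal W|\le NV(R)^q(4d)^{|H|}.$$

For a packet $i$, let $\partial_if:=f|_{\theta_i=1}-f|_{\theta_i=0}$. Given all other packets, the second moment of $f$ is at least its variance, which by (3) is at least $\frac\eta2\|\partial_if\|^2$. With $\partial_u:=\prod_{i\in u}\partial_i$, iteration gives

$$\|\partial_uF\|_\mu\le(2/\eta)^{|u|/2}\|F\|_\mu .$$

For $u\in\mathcal W$ we have $\partial_uF=\sum_{u'\supseteq u}\theta^{u'\setminus u}c_{u'}$. Since $\mathcal W$ is closed under taking subsets, inclusion–exclusion yields

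$$c_w=\sum_{u\in\mathcal W,\ u\supseteq w}(-1)^{|u\setminus w|}\,\theta^{u\setminus w}\,\partial_uF .$$

Each $u$ has $2^{|u|}$ subsets and $|u|\le|H|$. Therefore $\sum_w\|c_w\|_\mu\le|\mathcal W|(8/\eta)^{|H|/2}\|F\|_\mu$, and the claim follows. ∎

### B. Comparison of Loss Distributions

The next lemma is the central step. It compares two growth rates using only the marginals on single balls, although the state spreads over the entire network. Time is divided into consecutive windows of length $M$, starting at $0$. For a law $\nu$ on one window, $\nu^\infty$ denotes the law with independent windows distributed as $\nu$.

**Lemma 3.** *Let $\nu$ satisfy (3), let $a\ge0$, and fix an interval of $\ell$ time positions in the window, $1\le\ell\le M$, called the gap. Let $\tilde\mu$ be any loss law with the following property. For every window and every $v$, conditionally on all earlier windows, the law of the packets on $\mathcal E(v,M^2)$ outside the gap is at most $e^a$ times the corresponding marginal of $\nu$. Then*

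$$\gamma(\tilde\mu)\le\gamma(\nu^\infty)\exp\frac{a+2\log(2V(M))+\beta(\ell+1)}{M}.$$

*Proof.* Let $T=nM^2$, and arrange the windows in $n$ consecutive groups of $M$. Window $(i,j)$ is the $j$th window of group $i$.

*Step 1: The first fluctuation in each group.* Let $P_{ij}$ be the operator that averages over window $(i,j)$ with respect to $\nu$. These operators are commuting orthogonal projections in $L^2(\nu^\infty)$. They preserve $\mathcal P_T$, since they map each monomial to a multiple of one of its divisors. Define

$$Q_{ij}:=P_{i1}\cdots P_{i,j-1}(\mathrm{Id}-P_{ij})\quad(j\le M),\qquad Q_{i,M+1}:=P_{i1}\cdots P_{iM}.$$

These are orthogonal projections with $\sum_jQ_{ij}=\mathrm{Id}$. For $J=(j_1,\dots,j_n)\in\{1,\dots,M+1\}^n$, put $F_J:=Q_{1j_1}\cdots Q_{nj_n}\Phi_T$. Then

$$\Phi_T=\sum\nolimits_JF_J,\qquad F_J\in\mathcal P_T,\qquad\|F_J\|_{\nu^\infty}\le\|\Phi_T\|_{\nu^\infty}. \tag{4}$$

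The first identity holds for every value of the packets, so it may also be used under $\tilde\mu$.

Fix $J$, and call the windows $(i,j_i)$ with $j_i\le M$ *marked*. The function $F_J$ does not depend on the windows $(i,j)$ with $j<j_i$.

*Step 2: Expansion.* Let $H$ consist of the marked windows and the gaps of all other windows. It is a union of $nM$ intervals with at most $M$ times between consecutive ones, and $|H|\le nM(\ell+1)$. Expand $F_J=\sum_w\theta^wc_w$ as in Lemma 2.

Let $Z$ be the product of $\mathrm{Id}-P_{ij_i}$ over the marked windows. We have $ZF_J=F_J$, and no $c_w$ depends on a marked window. Thus

$$F_J=\sum\nolimits_w(Z\theta^w)\,c_w.$$

The operator $Z$ replaces the factor of $\theta^w$ in each marked window by that factor minus its mean. Hence $|Z\theta^w|\le1$, and $Z\theta^w=0$ unless $w$ has a packet in every marked window. Calling such $w$ *anchored*, we obtain

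$$\|F_J\|_{\tilde\mu}\le\sum_{w\text{ anchored}}\|c_w\|_{\tilde\mu}. \tag{5}$$

*Step 3: Anchored coefficients are local.* Let $w$ be anchored and consider group $i$. If $j_i=M+1$, then $c_w$ does not depend on this group. Otherwise, choose a packet $(k,e)\in w$ in its marked window and an endpoint $v$ of $e$.

Suppose that a packet $(k',e')$ of group $i$ occurs in $c_w$. Then it lies outside the gaps and after the marked window, and it belongs to an admissible set together with $(k,e)$. So an endpoint of $e'$ is within distance $k'-k<M^2$ of $v$.

In each window, $c_w$ therefore depends only on packets covered by the hypothesis, for a vertex $v$ that is fixed by $w$. The chain rule over the $nM$ windows gives

$$\|c_w\|_{\tilde\mu}\le e^{anM/2}\|c_w\|_{\nu^\infty}. \tag{6}$$

*Step 4: Summation.* Combine (4)–(6) with Lemma 2 for $\nu^\infty$. There are $(M+1)^n\le2^{nM}$ choices of $J$, so

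$$\|\Phi_T\|_{\tilde\mu}\le N\Big(2V(M)\,e^{a/2}\,e^{\beta(\ell+1)/2}\Big)^{nM}\|\Phi_T\|_{\nu^\infty}.$$

Raise this to the power $2/T$ and let $n\to\infty$. ∎

### C. The Stability Test

Let $\mu$ be the law of the loss process and $\gamma:=\gamma(\mu)$. Let $\mu_K$ be obtained by concatenating independent copies of $(\theta_0,\dots,\theta_{K-1})$, and define

$$\gamma_K:=\gamma(\mu_K),\qquad\mathcal L(X):=\mathbb E[\Phi_K^\top X\Phi_K]$$

for symmetric $X$. Then $\|\Phi_{nK}\|^2_{\mu_K}=\operatorname{tr}\mathcal L^n(I)$. Since $\mathcal L$ preserves positive semidefiniteness, $\gamma_K^K=\rho(\mathcal L)$. By the Lyapunov theorem for independent switching [1], $\gamma_K<\alpha$ holds if and only if there is an $X$ with

$$X\succ0,\qquad\mathbb E[\Phi_K^\top X\Phi_K]\prec\alpha^KX. \tag{7}$$

This LMI has one matrix variable of dimension at most $Nn_x$ and involves no modes. The following theorem is the main result.

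**Theorem 4.** *Under Assumptions 1 and 2, every system (1) satisfies*

$$e^{-\varepsilon(K)}\gamma_K\le\gamma\le e^{\varepsilon(K)}\gamma_K$$

*for all $K\ge1$, where*

$$\varepsilon(K):=\sum_{j=1}^\infty\frac{2\log V(2^jK)+\beta\big(\tau(4^jK^2)+2\big)}{2^jK}.$$

*In particular, feasibility of (7) with $\alpha=e^{-\varepsilon(K)}$ implies mean-square stability. Conversely, this LMI is feasible whenever $\gamma<e^{-2\varepsilon(K)}$.*

*Proof.* We first compare $\gamma_K$ with $\gamma_{2K}$. Both $\mu_K$ and $\mu_{2K}$ have independent, identically distributed windows of length $M=2K$, and both satisfy (3). Take the gap $\{K,\dots,K+\ell-1\}$ with $\ell=\min\{K,\tau(M^2)\}$.

Outside the gap, the marginals of the two window laws on any $\mathcal E(v,M^2)$ are within a factor $2$ of each other. This is Assumption 2 if $\ell<K$, and the marginals coincide if $\ell=K$. Lemma 3 thus applies in both directions with $a=\log2$. Because $3\log2\le\beta$, the rates $\gamma_K$ and $\gamma_{2K}$ are within a factor

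$$\exp\frac{2\log V(2K)+\beta(\tau(4K^2)+2)}{2K}$$

of each other. Repeating this for $2K,4K,\dots$ shows that $\gamma_K$ and $\gamma_{2^jK}$ are within a factor $e^{\varepsilon(K)}$ for every $j$.

It remains to show that $\gamma_K\to\gamma$. Let $K>\ell:=\tau(N)$ and $T=nK$, and let $H$ consist of the first $\ell$ times of each window of length $K$. By repeated use of Assumption 2, the laws of the packets outside $H$ under $\mu$ and $\mu_K$ are within a factor $2^n$. Expanding $\Phi_T$ as in Lemma 2 gives

$$\|\Phi_T\|_\mu\le\sum_w\|c_w\|_\mu\le2^{n/2}\sum_w\|c_w\|_{\mu_K}\le2^{n/2}N^{n+1}e^{\beta\ell n/2}\|\Phi_T\|_{\mu_K}.$$

The same bound holds with the two laws exchanged. Hence $\gamma$ and $\gamma_K$ are within a factor $(2N^2e^{\beta\ell})^{1/K}$, which tends to one. ∎

*Remark.* The error $\varepsilon(K)$ depends neither on $n_x$ nor on the matrices in (1). The window length can therefore be chosen before the controller is known. Since $\varepsilon(K)\to0$, the system is mean-square stable if and only if the test succeeds for some $K$.

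**Corollary 5.** *Let Assumptions 1 and 2 hold with rapid mixing. Fix $d,\eta,\tau_0$, and let $0<\delta\le\frac12$.*

*i) We have $\varepsilon(K)\le\big((2+\beta\tau_0)\log N+2\beta\big)/K$. For all systems with $\gamma\notin[e^{-\delta},e^\delta]$, stability can be decided in $N^{O(1/\delta)}n_x^{O(1)}$ operations.*

*ii) If in addition $V(r)\le(cr)^D$ with fixed $c,D\geq1$, then*

$$\varepsilon(K)\le\bar\varepsilon(K):=\frac{2D(1+\beta\tau_0)\log(4cK)+2\beta}{K}, \tag{8}$$

*and $2^{O(\delta^{-1}\log\delta^{-1})}(Nn_x)^{O(1)}$ operations suffice.*

*An operation is an arithmetic operation or an evaluation of the probability that at most $2K$ given packets in one window are all received. Here $K=O(\delta^{-1}\log N)$ in i) and $K=O(\delta^{-1}\log\delta^{-1})$ in ii).*

*Proof.* The bounds on $\varepsilon(K)$ follow from $\sum_j2^{-j}=1$ and $\sum_jj2^{-j}=2$. Choose $K$ such that the relevant bound is at most $\delta$. By Theorem 4, it suffices to decide whether $\gamma_K<1$.

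The expansion $\Phi_K=\sum_w\theta^wC_w$ has at most $N(4d)^K$ terms. Each $C_w$ is obtained from $U$ and a product of $K$ of the matrices $A_0,A_e$. Thus

$$\mathcal L(X)=\sum_{w,w'}\mathbb E\big[\theta^{w\cup w'}\big]\,C_w^\top XC_{w'}$$

can be assembled in $(4d)^{2K}(KNn_x)^{O(1)}$ operations. Finally, $\gamma_K<1$ holds exactly when the linear equation $X-\mathcal L(X)=I$ has a unique solution and this solution is positive definite. ∎

## IV. Independence of the Network Size

### A. Distributional Robustness

Lemma 3 also controls changes of the loss distribution. For a given $K$, a *local pattern* is an assignment of states to the packets on one set $\mathcal E(v,K^2)$ during one window of length $K$, leaving out the first $\min\{K,\tau(K^2)\}$ steps.

**Theorem 6.** *Let the nominal law $\mu$ satisfy Assumptions 1 and 2. Let $K\ge1$, $a\ge0$, and let $\tilde\mu$ be another loss law.*

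*i) Suppose that under $\tilde\mu$, conditionally on all earlier windows, every local pattern has at most $e^a$ times its probability under $\mu$. Then*

$$\gamma(\tilde\mu)\le\gamma(\mu)\,e^{2\varepsilon(K)+a/K}.$$

*No other assumption on $\tilde\mu$ is needed.*

*ii) Suppose that $\tilde\mu$ satisfies Assumptions 1 and 2 with the same $\eta$ and no larger $\tau$, and that the bound on local patterns holds for the unconditional probabilities. Then*

$$\gamma(\tilde\mu)\le\gamma(\mu)\,e^{3\varepsilon(K)+a/K}.$$

*Proof.* Apply Lemma 3 with $M=K$, the nominal window law as $\nu$, and the omitted steps as the gap. The exponent in the lemma is at most $a/K+\varepsilon(K)$, because $V$ and $\tau$ are non-decreasing and $2\log 2\le\beta$. Theorem 4 now gives i). For ii), apply i) to $\tilde\mu_K$ and Theorem 4 to $\tilde\mu$. ∎

With $a=0$, part ii) applies in both directions to laws that share $\eta$ and a bound $\tau$ on their mixing times. Correlations that are invisible in local patterns then change the growth rate by a factor of at most $e^{3\varepsilon(K)}$.

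Part i) gives an explicit margin of the kind asked for in [8]. Let the nominal packets be independent, with time-invariant success probabilities in $[\eta,1-\eta]$, and let $\gamma\le\bar\gamma$ for some $\bar\gamma\in(0,1)$. Choose $K$ with $4\varepsilon(K)<\log(1/\bar\gamma)$. Then the MJLS is mean-square stable for every TPM whose rows have marginals on the sets $\mathcal E(v,K^2)$ of at most $\bar\gamma^{-1/2}$ times the nominal ones. Indeed, the chain rule gives i) with $a=\frac K2\log(1/\bar\gamma)$.

On graphs of polynomial growth, neither the radius nor the factor depends on $N$. This margin concerns stability itself. It is not a bound on the size of the polytope in [8].

### B. Rings & Tori

The dimension of (7) still grows with $N$. On regular networks this can be removed too, using the Fourier description of spatially invariant systems [15].

Consider (2) with $U=I$ on the tori $(\mathbb Z/n\mathbb Z)^D$, so that $N=n^D$ and $V(r)\le(3r)^D$. We call the loss *locally generated* with range $R\ge1$ if it arises as follows. Independent, identically distributed source processes are attached to the vertices. The loss process of each link is a function of the sources within distance $R$ of both its endpoints. The rule commutes with translations, and neither the rule nor the law of a source depends on $n$. Independent, identically distributed Gilbert–Elliott links are an example. A superscript $(n)$ indicates the side length.

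**Theorem 7.** *Let the loss be locally generated with range $R$. Let Assumptions 1 and 2 hold with rapid mixing, with $\eta$ and $\tau_0$ independent of $n$. For $K\ge1$ set*

$$n_0:=8D(n_xK+R),\qquad\delta:=\bar\varepsilon(K)+\frac{\log(32n_x^2)}K,$$

*where $c=3$ in (8). Then, for every $n\ge n_0$,*

$$e^{-\delta}\gamma_K^{(n_0)}\le\gamma^{(n)}\le e^{\delta}\gamma_K^{(n_0)}.$$

*Proof.* Put $\kappa:=32n_x^2$. By Theorem 4 it suffices to show that $\gamma_K^{(n)}\le\kappa^{1/K}\gamma_K^{(n')}$ for all $n,n'\ge n_0$. Multiplying $A^d$ and $A^c$ by a common scalar multiplies all growth rates by its square. We may therefore assume $\gamma_K^{(n')}<1$ and prove $\gamma_K^{(n)}\le\kappa^{1/K}$.

With $B:=\mathbb E\Phi_K$ and $W:=\Phi_K-B$, we have $\mathcal L=\mathcal B+\mathcal N$, where

$$\mathcal B(X):=B^\top XB,\qquad\mathcal N(X):=\mathbb E[W^\top XW].$$

Both maps preserve positive semidefiniteness and translation invariance. Define

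$$\mathcal M:=\sum_{j=0}^{n_x-1}\mathcal B^j,\qquad g_r:=\frac1N\operatorname{tr}\big[(\mathcal M\mathcal N)^r\mathcal M(I)\big].$$

*Step 1: The numbers $g_r$ are the same for all side lengths at least $n_0$.* Block column $y$ of $\Phi_K$ is supported within distance $K$ of $y$ and depends only on the sources within distance $K+R$ of $y$. Columns more than $2(K+R)$ apart are therefore independent.

For translation-invariant $X$, the convolution kernel of $\mathcal N(X)$ thus has radius at most $2(K+R)$. It depends only on the kernel of $X$ within radius $4K+2R$. The map $\mathcal B$ increases the radius by at most $2K$. Every kernel in the computation of $g_r$ consequently has radius at most $2(n_xK+R)$.

All these radii are less than $n_0/2$, and the sources of two dependent columns lie in a set of diameter at most $n_0/2$. So nothing wraps around the torus, and the computation is the same as on $\mathbb Z^D$.

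On the torus of side $n'$, the words in $\mathcal B,\mathcal N$ that contribute to $\sum_rg_r$ are distinct terms of $\sum_t(\mathcal B+\mathcal N)^t$. Hence

$$\sum\nolimits_rg_r\le\frac1N\sum\nolimits_t\operatorname{tr}\mathcal L^t(I)<\infty. \tag{9}$$

*Step 2: Long powers of $\mathcal B$.* The Fourier symbol $B(\omega)$ is an $n_x\times n_x$ trigonometric polynomial of degree at most $K$, the same on both tori. On the torus of side $n'$ we have $\mathcal B^t(I)\preceq\mathcal L^t(I)\to0$. Thus $\rho(B(\omega))<1$ on the grid $(2\pi/n')\mathbb Z^D$. Write

$$\det(zI-B(\omega))=z^{n_x}+\sum_{i=1}^{n_x}a_i(\omega)z^{n_x-i}.$$

On the grid, $|a_i|\le\binom{n_x}{i}\le n_x^i$.

Bernstein's inequality bounds each partial derivative of a trigonometric polynomial by its degree times its supremum. The degree of $a_i$ is at most $n_xK$, and every $\omega$ is within $\pi/n'$ of a grid point in each coordinate. Since $\pi Dn_xK/n'\le\frac12$, it follows that $|a_i(\omega)|\le2n_x^i$ for all $\omega$.

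Now let $X\succeq0$ be translation invariant on the torus of side $n$. At each frequency, apply the Cayley–Hamilton theorem and the Cauchy–Schwarz inequality with weights $2^{-i}$. For $j\ge n_x$ this gives

$$\kappa^{-j}\mathcal B^j(X)\preceq\kappa^{-j}\sum_{i=1}^{n_x}2^i\,4n_x^{2i}\,\mathcal B^{j-i}(X)=\sum_{i=1}^{n_x}\frac4{16^i}\,\kappa^{-(j-i)}\mathcal B^{j-i}(X).$$

The weights $4/16^i$ sum to less than $\frac12$. Every partial sum $S$ of $\sum_j\kappa^{-j}\mathcal B^j(X)$ therefore satisfies $S\preceq\mathcal M(X)+\frac12S$. Hence

$$\sum\nolimits_{j\ge0}\kappa^{-j}\mathcal B^j(X)\preceq2\mathcal M(X). \tag{10}$$

*Step 3: Summation.* On the torus of side $n$, sort the words in $\sum_t\kappa^{-t}(\mathcal B+\mathcal N)^t$ by the number $r$ of factors $\mathcal N$. Applying (10) to each of the $r+1$ runs of $\mathcal B$, and then (9), we find

$$\frac1N\sum_t\kappa^{-t}\operatorname{tr}\mathcal L^t(I)\le\sum_r2^{r+1}\kappa^{-r}g_r<\infty .$$

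Thus $\gamma_K^{(n)}\le\kappa^{1/K}$. ∎

Since $\delta\to0$ as $K\to\infty$, the LMI (7) for one torus of side $n_0$ determines the growth rates of all larger tori to any prescribed accuracy. For these networks, the test is independent of the number of agents, as in [8], and its conservatism can be made arbitrarily small.

## V. Limiting Examples

Each example gives two loss laws with identical windows of length $K$ but different growth rates. No method that uses only such windows can tell them apart. Both examples have identical agents of the form (2).

### A. Optimality of the Rate

**Proposition 8.** *For every $K\ge3$ there are a two-agent consensus problem (2) and laws $\mu,\tilde\mu$ that satisfy Assumptions 1 and 2 with $\eta=\frac13$ and $\tau\equiv1$, such that*

$$\mu_K=\tilde\mu_K,\qquad\gamma(\mu)=\tfrac12,\qquad\gamma(\tilde\mu)=\tfrac12\,(1.1)^{1/(K+1)}.$$

*Proof.* Under $\mu$, the packets on the single link are independent and fair. Let $u$ be the word $10\cdots0$ of length $K-1$, and call time $k$ *active* if $\theta_{k-K+1}\cdots\theta_{k-1}=u$. Under $\tilde\mu$, given the past, $\theta_k$ equals $\theta_{k-K}$ with probability $0.55$ if $k$ is active, and is fair otherwise. Averaging over $\theta_{k-K}$ shows that the uniform law on $K$ consecutive packets is invariant. We take this stationary version, so $\mu_K=\tilde\mu_K$.

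Occurrences of $u$ cannot overlap, so any $K+1$ consecutive times include at most two active ones. Flipping one packet, or changing the entire past, affects the transition probabilities at no more than $K+1$ consecutive times. It therefore changes their product by a factor of at most $(1.1/0.9)^2<\frac32$. This gives the stated $\eta$ and $\tau$.

Let $y_0\cdots y_K$ be the word $1u1$, and let $f_0,\dots,f_K$ be the standard basis of $\mathbb R^{K+1}$, indexed cyclically. Define $S_\theta f_j=f_{j+1}$ if $\theta=y_j$, and $S_\theta f_j=0$ otherwise. With $A^d=S_0$ and $A^c=(S_1-S_0)/2$, the disagreement evolves by $A^d+2\theta A^c=S_\theta$.

Consequently, $\|\Phi_T\|^2$ counts the shifts of the periodic word $yy\cdots$ that match $\theta_0\cdots\theta_{T-1}$. Each further period has probability $2^{-(K+1)}$ under $\mu$. It contains exactly one active time, at which $\theta_k=\theta_{k-K}=1$, so under $\tilde\mu$ its probability is $1.1\cdot2^{-(K+1)}$. ∎

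### B. Networks of Exponential Growth

**Proposition 9.** *For every sufficiently large $K$ there are a system (2) with $U=I$ and $n_x=3K$ on a $64$-regular graph with $N=2^K$ vertices, and laws $\mu,\tilde\mu$ with independent links, such that*

$$\mu_K=\tilde\mu_K,\qquad\gamma(\tilde\mu)>1.1\,\gamma(\mu).$$

*Both laws satisfy Assumptions 1 and 2 with $\eta=\frac14$ and are rapidly mixing with $\tau_0=24$.*

*Proof.* By [16], repeated 2-lifts of the complete bipartite graph give a connected bipartite $64$-regular graph on $2^K$ vertices whose adjacency eigenvalues, apart from $\pm64$, have modulus at most $2\sqrt{63}<16$. Hence $\Lambda:=L^0/128$ has the simple eigenvalue $1$, with a unit eigenvector $u$ whose entries are $\pm N^{-1/2}$ according to the bipartition. All other eigenvalues lie in $[0,\frac58]$.

*The loss laws.* Under $\mu$, all packets are independent and fair. Under $\tilde\mu$, each link has its own independent fair signs $\zeta_k$. Given these, its packets are independent with success probabilities

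$$\tfrac12+b(\zeta_k+\zeta_{k-K}),\qquad b:=N^{-1/8}\le\tfrac18.$$

Two packets share a sign only if they are on the same link and exactly $K$ steps apart. So $\mu_K=\tilde\mu_K$, $\eta=\frac14$ is valid, and $\tau(r)\le K$.

Changing the signs at negative times changes the law of the packets on $\mathcal E(v,r)$ at times $k\ge0$ by a factor of at most $(1+8b)^{64KV(r)}$. If $V(r)\le N^{1/16}$ and $K$ is large, this is at most $2$, so $\tau(r)=1$. Otherwise $\tau(r)\le K\le24\log V(r)$.

*The system.* Let $f_j$ be the cyclically indexed standard basis of $\mathbb R^{3K}$. Set $A^df_j=s_jf_{j+1}$ and $A^cf_j=t_jf_{j+1}/64$, where

$$(s_j,t_j)=\begin{cases}(1,-1)&\text{if }j\in\{0,K\},\\(0,1)&\text{if }K<j<2K,\\(1,0)&\text{otherwise.}\end{cases}$$

With $\hat L_k:=L(\theta_k)/64$, one cycle of $3K$ steps maps $x\otimes f_0$ to $Cx\otimes f_0$, where

$$C=\hat L_{2K-1}\cdots\hat L_{K+1}(I-\hat L_K)(I-\hat L_0).$$

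States that start in another phase reach phase $0$ within one cycle.

*The rate under $\tilde\mu$.* In a product of cycles, all factors are independent except for the first two of each cycle. On each link, the corresponding two packets have covariance $b^2$. Using $\sum_eL_e^2=2L^0$, we get

$$\mathbb E\,C=\Lambda^{K-1}\Big((I-\Lambda)^2+\frac{b^2}{16}\Lambda\Big).$$

So $u$ is an eigenvector of $\mathbb EC$ with eigenvalue $b^2/16$. Jensen's inequality gives $\gamma(\tilde\mu)^{3K}\ge N^{-1/2}/256$.

*The rate under $\mu$.* Put $\mathcal Z(X):=2^{-14}\sum_eL_eXL_e$. From $L^0\preceq128I$ and $L_euu^\top L_e=\frac4NL_e$ we obtain

$$\mathcal Z(I)\preceq\tfrac1{64}I,\qquad\mathcal Z(uu^\top)\preceq\tfrac1{32N}I.$$

The second-moment maps of $\hat L_k$ and $I-\hat L_k$ are

$$\mathcal R(X)=\Lambda X\Lambda+\mathcal Z(X),\qquad\mathcal S(X)=(I-\Lambda)X(I-\Lambda)+\mathcal Z(X).$$

Thus $\mathcal R(I)\preceq uu^\top+\frac{13}{32}I$ and $\mathcal R(uu^\top)\preceq uu^\top+\frac1{32N}I$. Induction, using $1/N\le2^{-j}$, shows that

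$$\mathcal R^j(I)\preceq(2-2^{1-j})uu^\top+2^{-j}I\qquad(0\le j\le K).$$

Moreover, $\mathcal S(uu^\top)\preceq\frac1{32N}I$ and $\mathcal S(I)\preceq\frac{65}{64}I$. It follows that

$$\mathbb E[C^\top C]=\mathcal S^2\big(\mathcal R^{K-1}(I)\big)\preceq\tfrac3NI,$$

and so $\gamma(\mu)^{3K}\le3/N$.

Together, the two bounds give $\gamma(\tilde\mu)>0$ and $\gamma(\tilde\mu)\ge2^{1/6}\,768^{-1/(3K)}\gamma(\mu)$. The factor exceeds $1.1$ for large $K$. ∎

For a small fixed accuracy that is uniform over the agent dynamics, the window length of order $\log N$ in Corollary 5 i) is therefore necessary. Bounded degree alone does not suffice for the size-independent bound (8).

## VI. Conclusions

For stationary, non-degenerate and mixing packet loss, the mean-square growth rate of a MAS is determined by short windows of the loss process, with an error that does not depend on the agents. With bounded degree and rapid mixing, this replaces the $2^m$ coupled inequalities of the exact test by a single LMI of guaranteed accuracy. On graphs of polynomial growth, the window length and a robustness margin are independent of the number of agents. For identical agents on tori with locally generated loss, so is the entire test.

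The results do not efficiently decide stability arbitrarily close to the boundary, and they give no uniform guarantee for TPMs whose constants $\eta$ and $\tau_0$ deteriorate with the network size. The windows required by the present constants are also too long for routine numerical use. Proposition 8 rules out faster convergence in general, so a practical improvement will have to use more of the structure of the channel.
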